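# On Short Cutting-Plane Proofs of Semidefinite Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum-cut problem on $n$ vertices has a standard linear formulation with one variable for every pair of vertices. We prove that in this formulation, for every integer weight vector, however large, a suitable sequence of $O(n^6\log n)$ Chvátal–Gomory cutting planes brings the linear-programming bound down to the semidefinite bound. For nonnegative weights, $O(n^4\log n)$ cutting planes, computable in polynomial time, give a bound within a factor $1/0.878$ of the optimum, and $\Omega(n^2)$ can be necessary. The cutting planes depend on the weights, have unrestricted depth, and may involve pairs of weight zero. The clique inequalities, which Chvátal, Cook, and Hartmann showed to have linear depth, turn out to have proofs of length $O(n^3)$ in this formulation and $O(n^5)$ in the bipartite-subgraph formulation. In formulations with product variables, we also obtain polynomial-length proofs of the Lovász theta bound and of fixed-degree sum-of-squares bounds for unconstrained zero-one optimization.

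## 1. INTRODUCTION

A semidefinite program bounds the size of the largest cut of a graph with an error below 14 percent. Can Gomory's rounding rule do as well in polynomially many steps? Can it even show in polynomially many steps that no cut of the complete graph on $2k+1$ vertices has more than $k(k+1)$ edges? Known lower bounds on the number of *rounds* of cutting planes suggest that both answers are negative. We shall see that both are positive.

Call an affine function *integral* if its coefficients, including the constant term, are integers. A finite system $S$ of linear inequalities *implies* an inequality if all real solutions of $S$ satisfy it. If $g$ is integral and $S$ implies $g>-1$, then $g\ge0$ is a *cutting plane* for $S$, and adding it to $S$ is one *step*. A *cutting-plane proof* of an inequality from $S$ is a sequence of steps whose last step adds that inequality. Its *length* is the number of steps. For solvable systems, linear-programming duality shows that this agrees with the definition of Chvátal, Cook, and Hartmann (1989), who also record the multipliers used in each step. The *depth* of an inequality is the number of rounds needed to imply it when each round adds all cutting planes at once.

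Let $V=\{1,\dots,n\}$ with $n\ge3$, and let $E$ consist of all pairs of elements of $V$. The incidence vectors of cuts are the integer solutions of

$$
\begin{aligned}
x_{ij}+x_{ik}+x_{jk}&\le2 &&\text{for all distinct } i,j,k,\\
x_{ij}-x_{ik}-x_{jk}&\le0 &&\text{for all distinct } i,j,k,\\
0\le x_h&\le1 &&\text{for all } h\in E.
\end{aligned}\tag{1.1}
$$

The inequalities attached to longer circuits, which are often included in this formulation, are implied by (1.1) (Barahona and Mahjoub 1986). An arbitrary weighted graph on $V$ is represented by a vector $c\in\mathbf Z^E$ that vanishes on the missing edges. We write $\operatorname{mc}(c)$ for the largest weight of a cut. For unit weights, the optimal bound is the *clique inequality*

$$x(E)\le\lfloor n^2/4\rfloor. \tag{1.2}$$

Chvátal, Cook, and Hartmann (1989) proved the following.

**Theorem 1.1.** *If $n=2k+1$, then the depth of* (1.2) *relative to* (1.1) *is at least $(k-1)/2$.*

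They offered this as evidence that cutting-plane certificates for the maximum-cut problem must sometimes have superpolynomial length, while warning that a deep inequality can have a short proof. The obvious induction that proves (1.2) passes through all odd subsets of $V$, and they did not ask whether there is a shorter way.

Let $Y(x)$ be the symmetric $n\times n$ matrix with unit diagonal and with off-diagonal entries $Y_{ij}=1-2x_{ij}$. The *semidefinite bound* is

$$\operatorname{sdp}(c)=\max\{c^Tx: Y(x)\text{ is positive semidefinite}\}.$$

Inequality (1.2) is the unit-weight case of $c^Tx\le\lfloor\operatorname{sdp}(c)\rfloor$. The strength of this bound was established by Goemans and Williamson (1995).

**Theorem 1.2.** *If $c\ge0$, then $\operatorname{mc}(c)\ge\alpha\operatorname{sdp}(c)$, where $\alpha=0.87856\ldots$.*

We shall reach the semidefinite bound through the *rounded semidefinite inequalities*

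$$\sum_{i<j}b_ib_jx_{ij}\le\left\lfloor \tfrac14\,b(V)^2\right\rfloor\qquad(b\in\mathbf Z^V).\tag{1.3}$$

They hold for all cuts, and they include (1.1), (1.2), and the hypermetric inequalities; see Boros and Hammer (1993) and Deza and Laurent (1997). We construct cutting-plane proofs

1. of (1.3) from (1.1), of length $O(n^3\log(\|b\|_\infty+1))$ for $b\ne0$ (Theorem 3.1);
2. of $c^Tx\le\lfloor\operatorname{sdp}(c)\rfloor$ from (1.1), of length $O(n^6\log n)$ for every $c\in\mathbf Z^E$ (Theorem 4.1);
3. of a bound no larger than $\operatorname{mc}(c)/0.878$ from (1.1), of length $O(n^4\log n)$ and in polynomial time, when $c\ge0$ (Theorem 4.3);
4. of any maximum-cut bound certified by semidefinite branch-and-bound on edge variables, with polynomial overhead when the weights are polynomially bounded (Theorem 4.4);
5. of the theta bound and of fixed-degree sum-of-squares bounds on the cube, of polynomial length in formulations with product variables (Theorems 5.2 and 5.3);
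6. of (1.2) in the weaker bipartite-subgraph formulation, of length at most $n^5$ (Theorem 6.1).

Theorem 7.2 shows that (1.2) needs $\Omega(n^2)$ steps in both formulations, and that the guarantee in item 3 can need as many.

Earlier results pointed the other way. Singh and Talwar (2010) showed that large integrality gaps for the maximum-cut problem survive many rounds of cutting planes. Chan, Lee, Raghavendra, and Steurer (2016) showed that no polynomial-size linear relaxation whose constraints are independent of the weights achieves a constant ratio above $1/2$. Our proofs avoid these obstacles by being deep and by depending on $c$. De Meijer and Sotirov (2022) and Dey, Jiang, Kazachkov, Lodi, and Muñoz (2026) apply rounding to semidefinite constraints that are given in advance, whereas we derive those constraints by rounding.

Two arguments from proof complexity are closer to ours. Hirsch and Kojevnikov (2006) simulated lift-and-project proofs with unary coefficients by cutting planes, and Lemma 2.1 is a form of that simulation. Grigoriev, Hirsch, and Pasechnik (2002) derived $(s-k)(s-k-1)\ge0$, for an integer linear form $s$ in zero-one variables, in a cubic version of the Lovász–Schrijver system. They introduce one variable at a time, and Lemma 2.2 follows their induction step.

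Combining these two arguments gives proofs of (1.3) of length polynomial in $n$ and $\|b\|_1$. That already suffices for polynomial bounds, with unspecified exponents, for (1.2) from (1.1) and for item 3, although we have not found these consequences in the literature. It does not give items 1 and 2, where $b$ may be exponentially large. The main new tool is Lemma 3.2, which doubles $b$ at a cost independent of its size. Processing coefficients one binary digit at a time is familiar from the bounds on depth of Bockmayr, Eisenbrand, Hartmann, and Schulz (1999) and Eisenbrand and Schulz (2003). Here we scale the vector $b$ rather than the coefficients of the inequality.

Some notation will be used throughout. The unit vectors of $\mathbf R^V$ are $e_1,\dots,e_n$, and $u(A)$ is the sum of the components of $u$ indexed by $A$. For $u,v\in\mathbf R^V$, put

$$\langle u,v\rangle=u^TY(x)v,\qquad q(u)=\langle u,u\rangle .$$

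For fixed $u$ and $v$, these are affine functions of $x$. For fixed $x$, the form $\langle\cdot,\cdot\rangle$ is symmetric and bilinear with $q(e_i)=1$, but it need not be positive semidefinite. Every solution of (1.1) satisfies

$$|\langle u,v\rangle|\le\|u\|_1\|v\|_1. \tag{1.4}$$

An integer vector $b$ is *even* or *odd* according to the parity of $b(V)$, and $\pi(b)$ is $0$ or $1$ accordingly. We denote inequality (1.3) by $H(b)$, and its right-hand side minus its left-hand side by $g_b$. Thus $g_b$ is integral and

$$4g_b=q(b)-\pi(b),$$

so that $H(b)$ reads $q(b)\ge\pi(b)$. All constants hidden in $O(\cdot)$ are absolute.

## 2. TWO LEMMAS

The first lemma replaces a case distinction by rounding steps. The cost depends on how nearly the desired inequality is already implied, and not on the size of its coefficients.

**Lemma 2.1.** *Let $g,\ell_1,\dots,\ell_r$ be integral affine functions, and let $t,M_1,\dots,M_r$ be positive integers. Suppose that $S$ implies*

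$$g\ge-t,\qquad \ell_1+\dots+\ell_r\le r-1,\qquad g+M_i\ell_i\ge0\quad(i=1,\dots,r).$$

*Then $g\ge0$ has a cutting-plane proof from $S$ of length $(r+1)t$.*

*Proof.* It is enough to obtain $g\ge-(t-1)$ in $r+1$ steps. Every solution of $S$ satisfies

$$g+\ell_i+t-\frac t{M_i}=\frac1{M_i}(g+M_i\ell_i)+\Bigl(1-\frac1{M_i}\Bigr)(g+t)\ge0. \tag{2.1}$$

Hence $g+\ell_i+t-1\ge0$ is a cutting plane for each $i$. Add these $r$ inequalities to $S$. Their average gives $g+t-1\ge-(r-1)/r$, and so $g+t-1\ge0$ is now a cutting plane. ∎

The second lemma transfers weight from vertex $n$ to another vertex $i$. The two cases are that $i$ and $n$ lie on the same side of the cut or on opposite sides.

**Lemma 2.2.** *Let $v\in\mathbf Z^V$, $s\in\mathbf Z$, and $i<n$, and let $t$ be a positive integer. Suppose that $S$ includes* (1.1) *and implies*

$$H(v+se_n),\qquad H(v-se_n),\qquad g_{v+se_i}\ge-t.$$

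*Then $H(v+se_i)$ has a cutting-plane proof from $S$ of length $3t$.*

*Proof.* For every $j\in V$, including $j=i$ and $j=n$, system (1.1) implies

$$|Y_{ij}-Y_{nj}|\le2x_{in},\qquad |Y_{ij}+Y_{nj}|\le2(1-x_{in}).$$

The three vectors $v+se_i$ and $v\pm se_n$ have the same parity. Therefore

$$4\,(g_{v+se_i}-g_{v\pm se_n})=2s\sum_{j\in V}v_j\,(Y_{ij}\mp Y_{nj}).$$

With $M=|s|\,\|v\|_1+1$, it follows that $S$ implies

$$g_{v+se_i}+Mx_{in}\ge0\quad\text{and}\quad g_{v+se_i}+M(1-x_{in})\ge0.$$

Apply Lemma 2.1 with $r=2$, $\ell_1=x_{in}$, and $\ell_2=1-x_{in}$. ∎

## 3. THE ROUNDED SEMIDEFINITE INEQUALITIES

**Theorem 3.1.** *For every nonzero $b\in\mathbf Z^V$, the inequality $H(b)$ has a cutting-plane proof from* (1.1) *of length at most*

$$180\,n^3\,\lceil\log_2(\|b\|_\infty+1)\rceil .$$

*The proof can be constructed in time polynomial in $n$ and $\log(\|b\|_\infty+1)$. In particular,* (1.2) *has a proof of length $O(n^3)$.*

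A direct use of Lemma 2.2 meets two difficulties when $b$ is large: too many weights must be considered at vertex $n$, and the available value of $t$ is too large. We overcome both by proving, along with $H(w)$, a few inequalities indexed by vectors near $w$. Say that a system *surrounds* $w\in\mathbf Z^V$ if it implies

- (a) $H(w+ke_n)$ for all integers $k$ with $|k|\le2n$, and
- (b) $H(w+2ne_i)$ and $H(w-2ne_i)$ for all $i\in V$.

The inequalities in (b) serve as a linear substitute for the Cauchy–Schwarz inequality.

**Lemma 3.2.** *Let $S$ include* (1.1) *and surround $w$, and let $\delta\in\{-1,0,1\}^V$. Then fewer than $180n^3$ steps turn $S$ into a system that surrounds $2w+\delta$.*

*Proof.* We begin with two estimates that hold at all solutions of $S$. By (b), we have $q(w)\pm4n\langle w,e_i\rangle+4n^2\ge0$, and so

$$|\langle w,e_i\rangle|\le\frac{q(w)+4n^2}{4n}\qquad\text{for all }i\in V. \tag{3.1}$$

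If $\|d\|_1\le3n$, then (3.1) and (1.4) give

$$q(2w+d)=4q(w)+4\langle w,d\rangle+q(d)\ge4q(w)-3\bigl(q(w)+4n^2\bigr)-9n^2 .$$

In other words,

$$q(z)\ge q(w)-21n^2\qquad\text{whenever }\|z-2w\|_1\le3n. \tag{3.2}$$

Write $v_m=2w+\delta_1e_1+\dots+\delta_me_m$. For $m=0,1,\dots,n$ in turn, we extend the system so that it implies

$$H(v_m+ke_n)\qquad\text{for all integers }k\text{ with }|k|\le3n-m. \tag{3.3}$$

For $m=0$, no steps are needed. Indeed, with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$, bilinearity gives

$$q(2w+ke_n)=2q(w+k_1e_n)+2q(w+k_2e_n)-(k_2-k_1)^2 .$$

Both vectors on the right are covered by (a). If $k$ is even, then the right-hand side is at least $0$. If $k$ is odd, then one of the two vectors is odd, and the right-hand side is at least $1$. In either case $H(2w+ke_n)$ holds.

Now let $m\ge1$, and suppose that the current system implies (3.3) for $m-1$. If $\delta_m=0$ or $m=n$, then it already implies (3.3) for $m$. Otherwise, fix $k$ with $|k|\le3n-m$ and put

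$$v=v_{m-1}+ke_n,\qquad z=v+\delta_me_m=v_m+ke_n .$$

Both $\|v-2w\|_1$ and $\|z-2w\|_1$ are at most $3n$. The current system implies $H(v+e_n)$ and $H(v-e_n)$, whose average is $q(v)+1\ge\pi(z)$. Hence it implies

$$4g_z=q(v)+1+2\delta_m\langle v,e_m\rangle-\pi(z)\ge-2\,|\langle v,e_m\rangle| . \tag{3.4}$$

We claim that it implies $g_z\ge-8n$. Consider a solution at which $g_z<0$. There $q(z)<1$, so (3.2) gives $q(w)\le22n^2$. By (3.1) and (1.4),

$$|\langle v,e_m\rangle|\le2|\langle w,e_m\rangle|+\|v-2w\|_1\le13n+3n=16n,$$

and the claim follows from (3.4). Lemma 2.2 with $i=m$, $s=\delta_m$, and $t=8n$ now proves $H(z)$ in $24n$ steps. There are fewer than $6n$ values of $k$ and fewer than $n$ values of $m$ that need any steps. Thus we reach (3.3) for $m=n$ in fewer than $144n^3$ steps. This is condition (a) for $v_n=2w+\delta$.

Condition (b) for $v_n$ with $i=n$ is part of (a). For $i<n$, let $z=v_n\pm2ne_i$, so that $\|z-2w\|_1\le3n$. Since $S$ implies $q(w)\ge0$, inequality (3.2) gives $4g_z\ge-21n^2-1$, and hence $g_z\ge-6n^2$. Both $H(v_n+2ne_n)$ and $H(v_n-2ne_n)$ are already implied. So Lemma 2.2 with $v=v_n$ and $s=\pm2n$ proves $H(z)$ in $18n^2$ steps. The $2(n-1)$ choices of $z$ take fewer than $36n^3$ steps altogether. ∎

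*Proof of Theorem* 3.1. Let $L=\lceil\log_2(\|b\|_\infty+1)\rceil$, and obtain $w^{(j)}$ from $2^{-j}b$ by rounding each component towards zero. Then

$$w^{(L)}=0,\qquad w^{(0)}=b,\qquad w^{(j-1)}-2w^{(j)}\in\{-1,0,1\}^V .$$

System (1.1) surrounds $0$, because each $H(ke_i)$ reads $0\le\lfloor k^2/4\rfloor$. After $L$ applications of Lemma 3.2, the system surrounds $b$, and one more step adds $H(b)$.

The construction specifies every added inequality explicitly, and each coefficient has $O(L+\log n)$ binary digits. Multipliers that justify each step can be computed by linear programming. ∎

## 4. THE MAXIMUM-CUT PROBLEM

Let $R$ be the set of all $x\in\mathbf R^E$ that satisfy $H(b)$ for every $b\in\mathbf Z^V$. It contains all cuts, and its points satisfy (1.1). If $x\in R$, then $q(b)\ge0$ for all integer vectors $b$, and so $Y(x)$ is positive semidefinite.

**Theorem 4.1.** *For every linear inequality valid over $R$, there is a sequence of $O(n^6\log n)$ steps that turns* (1.1) *into a system implying that inequality. In particular, for every $c\in\mathbf Z^E$, the inequality*

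$$c^Tx\le\lfloor\operatorname{sdp}(c)\rfloor$$

*has a cutting-plane proof from* (1.1) *of length $O(n^6\log n)$.*

To make the bound independent of the weights, we need to limit the vectors $b$ that matter. Letchford and Sørensen (2012) showed that $R$ is a polytope, and coefficient bounds of the following kind are known for the hypermetric cone (Deza and Laurent 1997, Chapter 14). We include a direct proof of the version we use.

**Lemma 4.2.** *The set $R$ is defined by the inequalities $H(b)$ with $b$ odd and $\|b\|_\infty\le(2n)^n$.*

*Proof.* Let $x$ satisfy these inequalities. We first show that $q(b)\ge1$ for every odd $b$, by induction on $M=\|b\|_\infty$. We may assume that $M>(2n)^n$.

One component of $b/M$ is $\pm1$. Dirichlet's theorem on simultaneous approximation, applied to the other $n-1$ components, provides an integer $m$ and a vector $p\in\mathbf Z^V$ with

$$1\le m\le(2n)^{n-1},\qquad \|p-mb/M\|_\infty\le\frac1{2n}.$$

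Put $z=2p$ and $\theta=2m/M$, and write $z=\theta b+\rho$. Then $0<\theta<1/3$ and $\|\rho\|_\infty\le1/n$, so $\|\rho\|_1\le1$. The vectors $b-z$ and $z\pm e_i$ are odd, and

$$\|b-z\|_\infty\le M-2m+\frac1n<M,\qquad \|z\pm e_i\|_\infty\le2m+2<M .$$

The induction hypothesis therefore applies to all of them.

The inequalities $q(z\pm e_i)\ge1$ say that $2|\langle z,e_i\rangle|\le q(z)$. Hence $q(z)\ge0$ and $2\langle z,\rho\rangle\le q(z)$. It follows that

$$2\theta\langle z,b\rangle=2q(z)-2\langle z,\rho\rangle\ge q(z)\ge\theta q(z).$$

Consequently

$$q(b)=q(b-z)+2\langle z,b\rangle-q(z)\ge q(b-z)\ge1,$$

which completes the induction.

If $b$ is even, then $kb+e_1$ is odd for every positive integer $k$. Dividing $q(kb+e_1)\ge1$ by $k^2$ and letting $k$ tend to infinity gives $q(b)\ge0$. ∎

*Proof of Theorem* 4.1. Lemma 4.2 describes the nonempty set $R$ by a finite system in $\binom n2$ variables. By linear-programming duality, every inequality valid over $R$ is implied by at most $\binom n2$ members of this system. By Theorem 3.1, each member has a proof of length $O(n^4\log n)$. Concatenating these proofs gives the first assertion. For the second, apply the first to $c^Tx\le\operatorname{sdp}(c)$ and round once more. ∎

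If a small error is allowed, then the proof can be made shorter and can be found efficiently.

**Theorem 4.3.** *Given a nonzero $c\in\mathbf Z^E$ and a rational $\varepsilon$ with $0<\varepsilon\le1$, one can find in polynomial time an integer*

$$\beta\le\operatorname{sdp}(c)+\varepsilon\|c\|_1$$

*and a cutting-plane proof of $c^Tx\le\beta$ from* (1.1) *of length $O(n^4\log(n/\varepsilon))$. If $c\ge0$ and $\varepsilon=10^{-4}$, then $\beta\le\operatorname{mc}(c)/0.878$.*

*Proof.* Write $W=\|c\|_1$. Let $C$ be the symmetric matrix with zero diagonal and with off-diagonal entries $c_{ij}/4$, so that $\operatorname{tr}(CY(x))=\frac12c(E)-c^Tx$. By semidefinite duality,

$$\operatorname{sdp}(c)=\tfrac12c(E)+\min\{y(V): C+\operatorname{Diag}(y)\text{ is positive semidefinite}\}.$$

The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) finds in polynomial time a rational $y$ such that $Z=C+\operatorname{Diag}(y)$ is positive semidefinite and the number $\mu=\frac12c(E)+y(V)$ is at most $\operatorname{sdp}(c)+\varepsilon W/2$.

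Since $0\le x_h\le1$ whenever $Y(x)$ is positive semidefinite, we have $\operatorname{sdp}(c)-\frac12c(E)\le W/2$. Thus $\operatorname{tr}Z=y(V)\le W$, and Cholesky factorization gives

$$Z=W\sum_{k=1}^n z_kz_k^T\qquad\text{with }\|z_k\|_\infty\le1 .$$

Identically in $x$, we then have

$$\mu-c^Tx=\operatorname{tr}(ZY(x))=W\sum_{k=1}^nq(z_k). \tag{4.1}$$

Let $N=\lceil6n^3/\varepsilon\rceil$. Each $z_k$ is a rational vector times the square root of a rational number, both computable in polynomial time. So we can find integer vectors $b^{(k)}$ with $\|b^{(k)}-Nz_k\|_\infty\le1$. Theorem 3.1 proves all the inequalities $H(b^{(k)})$ in $O(n^4\log N)$ steps. By (1.4), the resulting system implies

$$q(z_k)=q\Bigl(\frac{b^{(k)}}N\Bigr)-\Bigl\langle\frac{b^{(k)}}N-z_k,\ \frac{b^{(k)}}N+z_k\Bigr\rangle\ge-\frac nN\cdot3n .$$

By (4.1), it implies $c^Tx\le\mu+\varepsilon W/2$. One more step proves $c^Tx\le\beta$ with $\beta=\lfloor\mu+\varepsilon W/2\rfloor$.

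If $c\ge0$, then $W\le2\operatorname{mc}(c)$, and Theorem 1.2 gives $\beta\le(1/\alpha+2\varepsilon)\operatorname{mc}(c)$. For $\varepsilon=10^{-4}$, the factor is less than $1/0.878$. ∎

By Theorems 1.2 and 4.1, polynomial-length proofs attain the ratio $\alpha$ itself for nonnegative weights. A better constant should not be expected. Approximating the maximum cut within a larger constant ratio is NP-hard: Khot, Kindler, Mossel, and O'Donnell (2007) proved this under the Unique Games Conjecture, and a preprint of OpenAI (2026) gives an unconditional proof. Since short cutting-plane refutations can be encoded in polynomially many bits (Cook, Coullard, and Turán 1987), polynomial-length proofs with a better constant ratio for all graphs would then imply NP = coNP.

Exact algorithms such as that of Rendl, Rinaldi, and Wiegele (2010) combine semidefinite bounds with branching. Their certificates can also be converted. A *branching tree* is a rooted binary tree in which each inner node is labeled by a pair $h\in E$, and its two children impose $x_h=0$ and $x_h=1$. For $c\in\mathbf Z^E$ and $\beta\in\mathbf Z$, the tree *certifies* $c^Tx\le\beta$ if, for each leaf, all points of $R$ that obey the equations on the path to that leaf satisfy $c^Tx<\beta+1$. This covers any use of the semidefinite constraint, triangle inequalities, or hypermetric inequalities at the leaves. We remove the branching as Cook, Coullard, and Turán (1987) remove resolution steps.

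**Theorem 4.4.** *If a branching tree with $N$ leaves certifies $c^Tx\le\beta$, then this inequality has a cutting-plane proof from* (1.1) *of length $O\bigl(N(n^6\log n+\|c\|_1)\bigr)$.*

*Proof.* Put $g=\beta-c^Tx$. For a node $u$, let $\ell_u$ be the sum of one term $x_h$ for each equation $x_h=0$, and one term $1-x_h$ for each equation $x_h=1$, on the path to $u$.

Let $u$ be a leaf. At each vertex of the polytope $R$, either $\ell_u>0$, or else $\ell_u=0$ and $g>-1$. Hence there is a positive integer $M_u$ such that the minimum of $g+M_u\ell_u$ over $R$ exceeds $-1$. By Theorem 4.1, we can prove $g+M_u\ell_u\ge0$ for all leaves in $O(Nn^6\log n)$ steps.

The zero vector belongs to $R$ and obeys the equations of some leaf. So $\beta\ge0$, and (1.1) implies $g\ge-\|c\|_1$. Suppose that the current system implies $g\ge-t$ for a positive integer $t$. As in (2.1), the inequality

$$g+\ell_u+t-1\ge0 \tag{4.2}$$

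is a cutting plane for every leaf $u$. If an inner node $u$ has children $u'$ and $u''$, then $\ell_{u'}+\ell_{u''}=2\ell_u+1$. Thus (4.2) for the two children implies $g+\ell_u+t-1\ge-\frac12$, which makes (4.2) a cutting plane for $u$. After $2N-1$ steps we reach the root, where (4.2) reads $g\ge-(t-1)$. At most $\|c\|_1$ repetitions give $g\ge0$. ∎

## 5. STABLE SETS AND ZERO-ONE POLYNOMIAL OPTIMIZATION

Theorem 4.1 carries over to any formulation in which the variables of (1.1) can be expressed by integral affine functions. Chvátal, Cook, and Hartmann (1989, Lemma 2.2) use such substitutions to transfer bounds on depth.

**Lemma 5.1.** *Let $S$ be a finite system in the variables $z\in\mathbf R^m$ that has an integer solution. Let $f:\mathbf R^m\to\mathbf R^E$ have integral affine components and send solutions of $S$ to solutions of* (1.1). *Let $g$ be an integral affine function such that $g(z)>-1$ for every solution $z$ of $S$ with $Y(f(z))$ positive semidefinite. Then $g\ge0$ has a cutting-plane proof from $S$ of length $O(n^6\log n)$.*

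*Proof.* By Lemma 4.2, the solutions of $S$ with $f(z)\in R$ form a polyhedron. It is nonempty, because $f$ sends an integer solution to a cut. Thus $g$ attains a minimum $\mu>-1$ on it. By duality, there is a nonnegative combination $F$ of the functions $g_b$ such that $S$ and $F(f(z))\ge0$ together imply $g\ge\mu$.

Theorem 4.1 provides successive cutting planes $h_1\ge0,\dots,h_M\ge0$ for (1.1), with $M=O(n^6\log n)$, after which $F\ge0$ is implied. Each $h_j\circ f$ is integral. If $z$ solves $S$ and $h_i(f(z))\ge0$ for all $i<j$, then $h_j(f(z))>-1$. Hence the inequalities $h_j\circ f\ge0$ are successive cutting planes for $S$. After they have been added, $g\ge0$ is a cutting plane. ∎

Let $G$ be a graph with vertices $1,\dots,N$, where $N\ge2$. With a variable $z_i$ for each vertex and a product variable $z_{ij}$ for each pair, its stable sets correspond to the integer solutions of

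$$
\begin{aligned}
0\le z_{ij}\le z_i,\qquad z_i+z_j-z_{ij}&\le1&&\text{for all distinct } i,j,\\
z_{ij}&=0&&\text{for all edges } ij\text{ of }G.
\end{aligned}\tag{5.1}
$$

Let $X(z)$ be the symmetric matrix indexed by $0,1,\dots,N$ with $X_{00}=1$, $X_{0i}=X_{ii}=z_i$, and $X_{ij}=z_{ij}$. The Lovász number $\vartheta(G)$ is the maximum of $\sum_iz_i$ over all $z$ such that $X(z)$ is positive semidefinite and $z_{ij}=0$ on the edges of $G$ (Lovász and Schrijver 1991).

**Theorem 5.2.** *The inequality $\sum_iz_i\le\lfloor\vartheta(G)\rfloor$ has a cutting-plane proof from* (5.1) *of length $O(N^6\log N)$.*

*Proof.* Let $n=N+1$, and define $x=f(z)$ by

$$x_{in}=z_i,\qquad x_{ij}=z_i+z_j-2z_{ij}\qquad(i,j\le N).$$

The invertible change of basis that replaces $1,z_1,\dots,z_N$ by $1-2z_1,\dots,1-2z_N,1$ shows that $Y(f(z))$ is congruent to $X(z)$.

System (5.1) implies the bounds in (1.1) and the triangle inequalities that involve vertex $n$. The slack of any other triangle inequality, as a function of $z$, equals $2h$ for an integral function $h$. The bounds give $2h\ge-1$, so $h\ge0$ is a cutting plane; this observation goes back to Boros, Crama, and Hammer (1992). Add these $O(N^3)$ cutting planes, and apply Lemma 5.1 with $g=\lfloor\vartheta(G)\rfloor-\sum_iz_i$. ∎

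Next, let $d$ be a positive integer, and consider polynomials in zero-one variables $t_1,\dots,t_N$, where $N\ge2$. For a polynomial $p$ of degree at most $3d$, obtain an affine function $[p]$ by reducing $p$ with the rules $t_i^2=t_i$ and then replacing each nonconstant monomial $\prod_{i\in A}t_i$ by a variable $z_A$. The relaxation of Sherali and Adams (1990) in these variables is

$$\Bigl[\prod_{i\in A}t_i\prod_{i\in B}(1-t_i)\Bigr]\ge0\qquad\text{for all disjoint }A,B\text{ with }|A|+|B|\le3d. \tag{5.2}$$

For $p$ of degree at most $2d$, the sum-of-squares bound $\operatorname{sos}_{2d}(p)$ of Lasserre (2001) is the maximum of $[p]$ subject to $[s^2]\ge0$ for all real polynomials $s$ of degree at most $d$.

**Theorem 5.3.** *If $p$ has integer coefficients and degree at most $2d$, then $[p]\le\lfloor\operatorname{sos}_{2d}(p)\rfloor$ has a cutting-plane proof from* (5.2) *of length $N^{O(d)}$.*

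*Proof.* Identify $V$ with the family of subsets of $\{1,\dots,N\}$ of size at most $d$, so that $n\le(N+1)^d$. Put $\chi_A=\prod_{i\in A}(1-2t_i)$, and define $x=f(z)$ by

$$x_{AB}=\bigl[\tfrac12(1-\chi_A\chi_B)\bigr].$$

These functions are integral. The slack of each inequality in (1.1) becomes $[h]$, where $h$ depends on at most $3d$ variables and is nonnegative at all zero-one points. On zero-one points, such an $h$ is a nonnegative combination of the products in (5.2). Hence $f$ sends solutions of (5.2) to solutions of (1.1).

The entries of $Y(f(z))$ are $[\chi_A\chi_B]$, and the $\chi_A$ span the multilinear polynomials of degree at most $d$. So $Y(f(z))$ is positive semidefinite exactly when $[s^2]\ge0$ for all $s$ of degree at most $d$. Apply Lemma 5.1 with $g=\lfloor\operatorname{sos}_{2d}(p)\rfloor-[p]$. ∎

## 6. THE BIPARTITE-SUBGRAPH PROBLEM

The edge sets of bipartite graphs on $V$ correspond to the integer solutions of

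$$
\begin{aligned}
x(C)&\le|C|-1&&\text{for all odd circuits }C\subseteq E,\\
0\le x_h&\le1&&\text{for all }h\in E.
\end{aligned}\tag{6.1}
$$

Barahona, Grötschel, and Mahjoub (1985) conjectured that (1.2) has linear depth relative to (6.1) for odd $n$, and Chvátal, Cook, and Hartmann proved this by the argument that gives Theorem 1.1.

Our proof of Theorem 3.1 does not apply here, because Lemma 2.2 uses the inequalities $x_{ij}\le x_{ik}+x_{jk}$. We use instead the weight-shifting argument that Motzkin and Straus (1965) devised for Turán's theorem. If the vertices are processed in a fixed order, then only polynomially many weight vectors occur.

**Theorem 6.1.** *Inequality* (1.2) *has a cutting-plane proof from* (6.1) *of length at most $n^5$. The only circuits that it uses are triangles.*

*Proof.* For $2\le m\le n$, let $B_m$ be the set of nonnegative integer vectors $b$ such that $b(V)=n$, at most two of $b_1,\dots,b_m$ are nonzero, and $b_i=1$ for all $i>m$. For $m=n,n-1,\dots,2$ in turn, we extend the system so that it implies $H(b)$ for all $b\in B_m$. This is enough, since $B_2$ contains the all-ones vector.

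A vector in $B_n$ has at most two nonzero components, and their product is at most $\lfloor n^2/4\rfloor$. Its inequality follows from the bounds in (6.1).

Now let $m<n$ and $b\in B_m$. If only one of $b_1,\dots,b_m$ is nonzero, then $b\in B_{m+1}$. Otherwise the indices $i\le m+1$ with $b_i>0$ form a set $T$ of three elements, one of which is $m+1$. Take distinct $i,j\in T$. Obtain $b'$ from $b$ by moving all the weight of $j$ to $i$, and obtain $b''$ by moving all the weight of $i$ to $j$. Both vectors lie in $B_{m+1}$, and comparison of coefficients shows that

$$g_b+b_ib_jx_{ij}=\frac{b_i}{b_i+b_j}\,g_{b'}+\frac{b_j}{b_i+b_j}\,g_{b''}.$$

Hence the current system implies $g_b+b_ib_jx_{ij}\ge0$ for each of the three pairs in $T$. Taking $j=m+1$, for which $b_j=1$, shows that it implies $g_b\ge-n$. The three variables $x_{ij}$ on $T$ have sum at most $2$. Lemma 2.1 with $r=3$ and $t=n$ therefore proves $H(b)$ in $4n$ steps.

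The number of vectors treated in this way is at most

$$\sum_{m=2}^{n-1}\binom m2(m-1)\le\frac{n^4}8,$$

and the bound follows. ∎

Since only triangles are used, Theorem 6.1 is a polynomial-length cutting-plane proof of Mantel's theorem on the number of edges in a triangle-free graph.

## 7. A LOWER BOUND ON LENGTH

A proof of length $M$ establishes depth at most $M$, so Theorem 1.1 gives a linear lower bound on the length of proofs of (1.2). Depth can give no more than that, because Chvátal, Cook, and Hartmann also observed that the depth of (1.2) is at most $k-1$ when $n=2k+1$. Their lower bounds follow a point that retreats in every round. To count single steps, we follow a box instead.

**Lemma 7.1.** *Let $u\le v$ be vectors such that every $x$ with $u\le x\le v$ solves $S$, and such that $u$ is a convex combination of integer solutions of $S$. Then every cutting-plane proof of $\sum_hx_h\le\beta$ from $S$ has length at least $\sum_hv_h-\beta$.*

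*Proof.* We show that after each step the hypotheses can be restored by lowering $\sum_hv_h$ by less than $1$. This suffices, because at the end $v$ satisfies the inequality that was proved.

Let the step add $a^Tx\le\gamma$, where $a$ and $\gamma$ are integral. The integer solutions do not change, and so $a^Tu\le\gamma$. The maximum of $a^Tx$ over the box is

$$a^Tu+\sum_{h:\,a_h>0}a_h(v_h-u_h), \tag{7.1}$$

and it is less than $\gamma+1$ by the definition of a cutting plane. If (7.1) is at most $\gamma$, leave $v$ unchanged. Otherwise lower the components $v_h$ with $a_h>0$ towards $u_h$ until (7.1) equals $\gamma$. Each of these $a_h$ is at least $1$, so the total decrease is less than $1$. ∎

**Theorem 7.2.** *Every cutting-plane proof of $x(E)\le\beta$ from* (1.1) *or from* (6.1) *has length at least $\frac13n(n-1)-\beta$. In particular,* (1.2) *with $n=2k+1$ needs at least $\frac13k(k-1)$ steps, and for each fixed $\rho>\frac34$, proving any such bound with $\beta\le\lfloor n^2/4\rfloor/\rho$ needs $\Omega(n^2)$ steps.*

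*Proof.* Every vector with all components in $[\frac12,\frac23]$ solves both systems. The vector with all components $\frac12$ is the average of the incidence vectors of all cuts, and these are integer solutions of both systems. Lemma 7.1 gives the bound $\frac23\binom n2-\beta$. ∎

The shortest proof of the clique inequality from (1.1) thus has length between $\Omega(n^2)$ and $O(n^3)$. For nonnegative weights, the number of steps needed in the worst case to reach the ratio $0.878$ lies between $\Omega(n^2)$ and $O(n^4\log n)$. We have not determined either exponent.
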